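# When Logdet Cannot Be Improved: A Threshold for Quartets in Perturbed Kimura Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In Kimura's two parameter (K2P) model with transitions faster than transversions, a suitable distance function is exponentially less noisy than logdet on long paths. We determine when this advantage survives a small error in the model. The rate matrix may change anywhere in the tree, provided that it stays symmetric and within $\varepsilon$ of a fixed K2P matrix. We study the worst-case sequence length needed to resolve a quartet whose internal edge has length at least $f$, as the diameter of the quartet grows.

There is a threshold for $f$, of order $\varepsilon^2$, which we locate up to a factor $1+O(\varepsilon^2)$. Above it, counting transversions is optimal up to a constant factor among all methods. Below it the whole exponential advantage is lost: no method based on pairwise comparisons, whether additive, adaptive or neither, improves on logdet by more than a constant factor. The same holds for methods which use the full alignment, such as maximum likelihood, if the transition-to-transversion ratio is at most $3/2$. For larger ratios it holds below a quarter of the threshold, for methods which must leave star trees unresolved.

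## 1 Introduction.

A distance based reconstruction method has to choose a formula which turns a pair of aligned sequences into a number. The logdet formula [12, 13, 18] is additive under essentially every Markov model of substitution, but its noise is governed by the eigenvalue which decays fastest. Gronau, Moran and Yavneh [7] observed that models whose matrices share invariant subspaces admit other additive functions, which they called *substitution rate (SR) functions*. They showed that the choice among these functions matters greatly. In the K2P model [11] with transitions faster than transversions, their optimal function tends, as the path grows, to the one which counts only transversions. Its noise is governed by the eigenvalue which decays most slowly. Adaptive rules for choosing the function were developed further in [2, 8].

This gain rests on an exact algebraic property: the indicator of the purines, once centered, is an eigenvector of every matrix in the model. Arbitrarily small changes in the rates destroy the property, and the transversion distance then ceases to be additive. Logdet remains additive. This leads to two questions. **(a)** How large a deviation from the model can the transversion distance tolerate? **(b)** Once it fails, can some other distance function, or some other method, retain a part of the gain?

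We answer these questions for quartets, in the worst case. Fix a K2P rate matrix with transition rate $\alpha$ and transversion rate $\beta<\alpha$. Allow the actual rate matrix to vary along the tree among the symmetric rate matrices within spectral distance $\varepsilon<\min\{\beta,\alpha-\beta\}$ of it. Consider quartets with internal edge at least $f$ and diameter at most $\ell$, where $f$ is fixed and $\ell\to\infty$. Theorem 2.3 shows that the behavior changes at
$$f\approx\frac{\varepsilon^2}{8\beta(\alpha-\beta)^2}.$$

Above this value the transversion distance is consistent however long the external edges are, and no method needs fewer sites by more than a constant factor. Below it, every method which sees only the six pairwise count tables needs as many sites as logdet, up to a constant factor. Thus, apart from a window of relative width $O(\varepsilon^2)$, the answer to (b) is negative for pairwise methods. It is negative for all methods if the ti/tv ratio $\alpha/2\beta$ is at most $3/2$. For larger ratios it is negative below a quarter of the threshold, for all methods which must leave star trees unresolved.

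As an illustration, take the ti/tv ratio $2$ used in the experiments of [7], normalized so that $\alpha=\frac23$ and $\beta=\frac16$. Let $\varepsilon=\frac1{15}$. This is the size of the perturbation which raises the `G`↔`C` rate by 20% and lowers the `A`↔`T` rate by 20%. The required sequence lengths are then as follows.

| lower bound on the internal edge | best pairwise method | best method of any kind |
|---|---|---|
| $f\ge 0.0150$ | $\Theta(e^{22\ell/15})$, by transversions | $\Theta(e^{22\ell/15})$ |
| $0<f\le 0.0148$ | $\Theta(e^{52\ell/15})$, by logdet | $\Omega(e^{48\ell/15})$ |

The closest earlier work is that of Doerr, Gronau, Moran and Yavneh [3]. They weigh deviation from additivity against noise in homogeneous models, and show that a non-additive formula can outperform an additive one. Their analysis concerns given formulae, whereas our lower bounds concern all methods in a class. Upper bounds on the sequence length for logdet appear in [4]. Lower bounds for arbitrary methods on quartets appear in [5, 14, 19], but no bound proved inside K2P can exceed the rate which the transversion distance attains. Our bounds reach the rate of the fastest eigenvalue, although a much more slowly decaying signal is present along every path. The hardness result of Mossel and Roch [16] is of a different kind, being computational and using singular matrices.

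Our construction is related to those of Štefankovič and Vigoda [20] and Matsen and Steel [15]. They showed that a mixture of two-state trees with oppositely perturbed external edges can confound topologies, and the second-order effect behind our threshold is of the same type. Here, however, there is no mixture, and the topology is identifiable. Most of the work goes into hiding the four-state correlations which would otherwise reveal it.

Section 2 defines the model and states the theorem. Section 3 proves the upper bounds. Section 4 describes a large family of matrices which a long edge can carry, and Section 5 uses it to prove the lower bounds. Section 6 lists what remains open.

## 2 Modelling Deviations from Kimura's Model.

Matrices are written in bold capitals, $\|\cdot\|$ is the spectral norm, and $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$. With the states ordered `A,G,C,T`, define four functions of a state:
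$$\chi_0=(1,1,1,1),\quad \chi_1=(1,1,-1,-1),\quad \chi_2=(1,-1,1,-1),\quad \chi_3=(1,-1,-1,1).$$
They form the usual Hadamard basis [9], which is orthonormal under the uniform distribution. Each has square $1$, and the product of any two of $\chi_1,\chi_2,\chi_3$ is the third. We identify $w\in\mathbb R^3$ with the function $w_1\chi_1+w_2\chi_2+w_3\chi_3$.

### 2.1 The perturbed model.

Let $\mathbf R_0$ be the K2P rate matrix with parameters $\alpha>\beta>0$. It acts on $\mathbb R^3$ as $-\mathbf D$, where
$$\mathbf D=\mathrm{diag}(\mu_1,\mu_2,\mu_2),\qquad \mu_1=4\beta,\qquad \mu_2=2\alpha+2\beta .$$
Fix $0<\varepsilon<\min\{\beta,\alpha-\beta\}$, and put
$$\gamma=\mu_2-\mu_1,\qquad \nu_1=\mu_1+\varepsilon,\qquad \nu_2=\mu_2+\varepsilon .$$
Note that $2\varepsilon<\gamma$.

Call a $4\times4$ matrix $\mathbf R$ *admissible* if it is symmetric, its rows sum to zero, and $\|\mathbf R-\mathbf R_0\|\le\varepsilon$. Since $\varepsilon<\beta$, its off-diagonal entries are positive. It is therefore a reversible rate matrix with uniform stationary distribution. The admissible matrices are exactly those which annihilate $\chi_0$ and act on $\mathbb R^3$ as $-\mathbf D+\mathbf E$, with $\mathbf E$ symmetric and $\|\mathbf E\|\le\varepsilon$.

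**Definition 2.1 (The model $\mathcal M_\varepsilon$).** *In a model tree of $\mathcal M_\varepsilon$ the root state is uniform, and an edge of length $t$ carries a substitution matrix $e^{t_1\mathbf R_1}\cdots e^{t_m\mathbf R_m}$, where the $\mathbf R_j$ are admissible, $t_j\ge0$ and $\sum_j t_j=t$. The action of this matrix on $\mathbb R^3$ is its* reduced matrix. *The set of reduced matrices of length $t$ is denoted by $\mathcal S(t)$.*

The model is closed under products, as required in [7], and $\mathcal S(t)\mathcal S(t')\subseteq\mathcal S(t+t')$. The state $\sigma_v$ at every vertex $v$ is uniform. Reversing an edge transposes its matrix, and $\mathcal S(t)$ is closed under transposition, so the position of the root is immaterial. If $\mathbf K_{uv}$ is the reduced matrix of the path from $u$ to $v$, then
$$\mathsf E[\,w(\sigma_v)\mid\sigma_u\,]=(\mathbf K_{uv}w)(\sigma_u)\qquad(w\in\mathbb R^3).\tag{1}$$

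### 2.2 Reconstruction methods and sequence length.

Let $\mathcal Q(f,\ell)$ be the set of model quartets of $\mathcal M_\varepsilon$ on the taxa $1,2,3,4$ whose internal edge has length at least $f$, and whose six paths between taxa have length at most $\ell$. A *star* is a quartet whose internal edge has length $0$.

A *method* is any rule, possibly randomized, which maps an alignment of $k$ i.i.d. sites to a topology. It may depend on $\alpha,\beta,\varepsilon,f,\ell$ and $k$. A method is *pairwise* if it uses the alignment only through the six $4\times4$ tables $\widehat{\mathbf F}_{ij}$ of empirical joint frequencies. It may process the six tables together, so all the adaptive strategies of [2, 7, 8] are pairwise.

**Definition 2.2 (Required sequence lengths).** *Let $k_{\rm all}(f,\ell)$ be the least $k$ for which some method is correct with probability at least $\frac23$ on every quartet in $\mathcal Q(f,\ell)$. Define $k_{\rm pair}(f,\ell)$ in the same way for pairwise methods. Define $k_{\rm safe}(f,\ell)$ in the same way for arbitrary methods which may also answer "unresolved", and which do so with probability at least $\frac23$ on every star of diameter at most $\ell$.*

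Define $\varphi\in(0,\frac\pi4)$ by $\sin2\varphi=2\varepsilon/\gamma$, and set
$$\Lambda=-\ln\cos2\varphi,\qquad f_+=\frac{\Lambda}{\mu_1-\varepsilon},\qquad f_-=\frac{\Lambda}{\mu_1-\varepsilon+\gamma\sin^2\varphi}.\tag{2}$$
As $\varepsilon\to0$ with $\alpha,\beta$ fixed,
$$f_+=(1+O(\varepsilon))\,\frac{\varepsilon^2}{8\beta(\alpha-\beta)^2},\qquad \frac{f_+}{f_-}=1+O(\varepsilon^2).$$

The *four-point method* (FPM) returns the split $ij|i'j'$ with the least sum of estimated distances $\widehat d_{ij}+\widehat d_{i'j'}$. We use it with two formulae.

- The *transversion formula* is $-\ln\widehat c_{ij}$, where $\widehat c_{ij}$ is the average of $\chi_1(\sigma_i)\chi_1(\sigma_j)$ over the sites. This is the SR function $\Delta_1$ of [7].
- The *logdet formula* is $-\ln|\det(4\widehat{\mathbf F}_{ij})|$. It is applied to the full table, with no projection onto K2P.

If an estimate is undefined, the method answers arbitrarily.

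**Theorem 2.3.** *Fix $\alpha>\beta>0$, $0<\varepsilon<\min\{\beta,\alpha-\beta\}$ and $f>0$. The following hold as $\ell\to\infty$, with constants depending on these four numbers.*

1. *If $f>f_+$, then $k_{\rm all}$ and $k_{\rm pair}$ are $\Theta(e^{2\nu_1\ell})$. FPM with the transversion formula attains this order.*
2. *If $f<f_-$, then $k_{\rm pair}=\Theta(e^{2\nu_2\ell})$. FPM with the logdet formula attains this order.*
3. *If $f<f_-$, then $k_{\rm all}=\Omega\big(e^{\min\{2\nu_2,\;2\nu_1+\nu_2\}\ell}\big)$. If also $\alpha/2\beta\le\frac32$, then $k_{\rm all}=\Theta(e^{2\nu_2\ell})$.*
4. *If $f<f_+/4$, then $k_{\rm safe}=\Theta(e^{2\nu_2\ell})$, with no further restriction on $\alpha/2\beta$.*

## 3 Nearly Additive Distances.

One might expect a perturbation of size $\varepsilon$ to disturb the four-point sums by about $\varepsilon\ell$. In this section we show that the transversion distance loses at most $2\Lambda=O(\varepsilon^2)$, whatever the value of $\ell$.

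### 3.1 An invariant cone.

Invariant cones are a standard tool for products of matrices with a spectral gap (see e.g. [1]). Here we need the exact opening angle of the cone.

**Lemma 3.1.** *Every $\mathbf K\in\mathcal S(t)$ has positive determinant and satisfies the following.*

1. *$e^{-\nu_2t}|w|\le|\mathbf Kw|\le e^{-(\mu_1-\varepsilon)t}|w|$ for all $w\in\mathbb R^3$.*
2. *$\langle e_1,\mathbf Ke_1\rangle\ge e^{-\nu_1t}$.*
3. *The angle between $\mathbf Ke_1$ and $e_1$ is at most $\varphi$.*

*Proof.* The determinant is positive because $\mathbf K$ is a product of exponentials. We have $\mathbf Kw=v(t)$, where $v(0)=w$ and $v'=(-\mathbf D+\mathbf E)v$. Here $\mathbf E$ is a piecewise constant function of time, symmetric and of norm at most $\varepsilon$. The eigenvalues of $-\mathbf D+\mathbf E$ lie in $[-\nu_2,-(\mu_1-\varepsilon)]$, and hence so does $(\ln|v|)'$ when $w\ne0$. This gives part 1.

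Now let $w=e_1$. Write $v=(a,b)$ with $a\in\mathbb R$ and $b\in\mathbb R^2$, and let $V=a^2-|b|^2$. Since $\mu_2-\varepsilon>\nu_1$,
$$V'=-2\mu_1a^2+2\mu_2|b|^2+2\langle(a,-b),\mathbf Ev\rangle\ \ge\ -2\nu_1a^2+2(\mu_2-\varepsilon)|b|^2\ \ge\ -2\nu_1V .$$
Thus $V(\tau)\ge e^{-2\nu_1\tau}$ at every time $\tau$. In particular $a$ never vanishes, so $a(t)\ge e^{-\nu_1t}$, which is part 2. Moreover the angle $\psi$ between $v$ and $e_1$ stays below $\frac\pi4$.

When $\psi>0$, write $v=|v|(\cos\psi\,e_1+\sin\psi\,n)$ with $n$ a unit vector orthogonal to $e_1$. Except at the finitely many switching times,
$$\psi'=-\frac\gamma2\sin2\psi+\frac{\langle\mathbf Ev,\,-\sin\psi\,e_1+\cos\psi\,n\rangle}{|v|}.\tag{3}$$
The last term is at most $\varepsilon=\frac\gamma2\sin2\varphi$. Hence $\psi'<0$ whenever $\varphi<\psi<\frac\pi4$. Since $\psi$ starts at $0$, it never exceeds $\varphi$. □

Let $c_{ij}=\mathsf E[\chi_1(\sigma_i)\chi_1(\sigma_j)]$ and $d_{ij}=-\ln c_{ij}$. By (1) and Lemma 3.1(2), in a quartet of diameter at most $\ell$ we have $c_{ij}\ge e^{-\nu_1\ell}$.

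**Lemma 3.2.** *In a quartet of $\mathcal M_\varepsilon$ with topology $12|34$ and internal edge of length $t$, each of $d_{13}+d_{24}$ and $d_{14}+d_{23}$ is at least*
$$d_{12}+d_{34}+2(\mu_1-\varepsilon)t-2\Lambda .$$

*Proof.* Let $\mathbf K$ be the reduced matrix of the internal edge, directed from the side of $1,2$ to the side of $3,4$. Let $\mathbf K_i$ be that of the external edge directed to taxon $i$, and let $v_i=\mathbf K_ie_1$. By Lemma 3.1(3), any two of the $v_i$ form an angle of at most $2\varphi$. Using (1) and Lemma 3.1(1),
$$c_{12}=\langle v_1,v_2\rangle\ge e^{-\Lambda}|v_1||v_2|,\qquad c_{13}=\langle v_1,\mathbf Kv_3\rangle\le e^{-(\mu_1-\varepsilon)t}|v_1||v_3| .$$
The first bound holds likewise for $c_{34}$, and the second for $c_{24},c_{14},c_{23}$. The norms $|v_i|$ cancel in each difference of sums. □

### 3.2 Sequence lengths for the two formulae.

**Lemma 3.3.** *If $f>f_+$, then FPM with the transversion formula is correct with probability at least $\frac23$ throughout $\mathcal Q(f,\ell)$, using $O(e^{2\nu_1\ell})$ sites.*

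*Proof.* Let $g=2(\mu_1-\varepsilon)f-2\Lambda>0$ and $\eta=\min\{g,1\}/10$. Hoeffding's inequality [10] gives
$$\Pr\big[\,|\widehat c_{ij}-c_{ij}|>\eta c_{ij}\big]\le2\exp\big(-\tfrac12k\eta^2e^{-2\nu_1\ell}\big).$$
For $k\ge2\eta^{-2}e^{2\nu_1\ell}\ln36$, with probability at least $\frac23$ none of these six events occurs. Each distance then has error at most $2\eta$, and each difference of sums has error at most $8\eta<g$. Now apply Lemma 3.2. □

The corresponding fact for logdet is standard (cf. [4]). We include a proof in order to obtain the exact exponent.

**Lemma 3.4.** *For every $f>0$, FPM with the logdet formula is correct with probability at least $\frac23$ throughout $\mathcal Q(f,\ell)$, using $O(e^{2\nu_2\ell})$ sites. Also $k_{\rm safe}(f,\ell)=O(e^{2\nu_2\ell})$.*

*Proof.* The expectation of $4\widehat{\mathbf F}_{ij}$ is the substitution matrix $\mathbf P_{ij}$, which is orthogonally similar to $\mathrm{diag}(1,\mathbf K_{ij})$. The distance $-\ln\det\mathbf P_{ij}$ is additive. By Lemma 3.1(1), the correct sum is smaller than the other two by at least $g=6(\mu_1-\varepsilon)f$, and $\|\mathbf P_{ij}^{-1}\|\le e^{\nu_2\ell}$. On a star the three sums are equal.

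Let $\eta=\min\{g,1\}/100$. Apply Hoeffding's inequality to the $96$ entries of the tables. With $O(e^{2\nu_2\ell})$ sites, with probability at least $\frac23$, all six pairs satisfy $\|4\widehat{\mathbf F}_{ij}-\mathbf P_{ij}\|\le\eta e^{-\nu_2\ell}$. The singular values of $\mathbf P_{ij}^{-1}\cdot4\widehat{\mathbf F}_{ij}$ then lie in $[1-\eta,1+\eta]$. So each distance has error at most $8\eta$, and each difference of sums has error at most $32\eta<g/2$. Thus FPM is correct.

For $k_{\rm safe}$, return a split only if its sum is below both other sums by more than $g/2$, and otherwise answer "unresolved". □

These two lemmas give all the upper bounds in Theorem 2.3.

## 4 Substitution Matrices of Long Edges.

Lemma 3.1 says that a reduced matrix has positive determinant and that its first column lies in a cone. We now prove a converse for long edges. Up to a rescaling of its columns, every matrix with positive determinant and first column inside the cone occurs. The first step is the linearization test for local controllability (see e.g. [17]).

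**Lemma 4.1.** *$\mathcal S(3)$ contains a neighborhood of $e^{-3\mathbf D}$ in the space of all real $3\times3$ matrices.*

*Proof.* Let $\mathbf Z=\mathrm{diag}(0,1,-1)$ and $\mathbf D'=\mathbf D-\frac\varepsilon2\mathbf Z$. The diagonal entries $\delta_1,\delta_2,\delta_3$ of $\mathbf D'$ are distinct. For symmetric $\mathbf X,\mathbf Y$ of norm less than $\varepsilon/2$, the matrix
$$\Phi(\mathbf X,\mathbf Y)=e^{-\mathbf D'+\mathbf X}\,e^{-\mathbf D'+\mathbf Y}\,e^{-\mathbf D-\varepsilon\mathbf Z}$$
lies in $\mathcal S(3)$, and $\Phi(0,0)=e^{-3\mathbf D}$.

The derivative of $e^{-\mathbf D'+\mathbf X}$ at $\mathbf X=0$ is $\big(\int_0^1e^{-\tau\mathbf D'}\mathbf Xe^{\tau\mathbf D'}d\tau\big)e^{-\mathbf D'}$. Fix indices $r,s$, and put $a=\delta_s-\delta_r$ and $h(a)=\int_0^1e^{a\tau}d\tau>0$. The derivative of $\Phi(\mathbf X,\mathbf Y)e^{3\mathbf D}$ at the origin has $(r,s)$ and $(s,r)$ entries
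$$h(a)\,(\mathbf X_{rs}+e^{a}\mathbf Y_{rs})\qquad\text{and}\qquad h(-a)\,(\mathbf X_{rs}+e^{-a}\mathbf Y_{rs}).$$
For $r\ne s$ we have $a\neq0$, so these two entries can be prescribed independently. The diagonal entries $\mathbf X_{rr}+\mathbf Y_{rr}$ can be prescribed as well. The derivative is therefore surjective, and the implicit function theorem gives the claim. □

**Definition 4.2 (Frame).** *A* frame *is a real $3\times3$ matrix $\mathbf W$ such that $\det\mathbf W>0$ and the angle between $\mathbf We_1$ and $e_1$ is less than $\varphi$.*

**Lemma 4.3.** *If $\mathbf W$ is a frame, then $\mathbf We^{-L\mathbf D}\in\mathcal S(L)$ for all sufficiently large $L$.*

*Proof.* We first produce the direction of the first column. Write this direction as $\cos\psi_0\,e_1+\sin\psi_0\,n$, where $0\le\psi_0<\varphi$ and $n$ is a unit vector orthogonal to $e_1$. Let
$$p=\cos\varphi\,e_1+\sin\varphi\,n,\qquad q=-\sin\varphi\,e_1+\cos\varphi\,n,\qquad \mathbf E=\varepsilon(pq^T+qp^T).$$
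The vector $e^{\tau(-\mathbf D+\mathbf E)}e_1$ stays in the plane spanned by $e_1$ and $n$. Formula (3) holds for its signed angle in this plane, and reads
$$\psi'=-\frac\gamma2\sin2\psi+\varepsilon\cos2(\varphi-\psi)=\frac\gamma2\cos2\varphi\,\sin2(\varphi-\psi).$$
This is bounded below by a positive number on $[0,\psi_0]$. So for some $\tau\ge0$ there is $\mathbf N\in\mathcal S(\tau)$ such that $\mathbf Ne_1$ is a positive multiple of $\mathbf We_1$.

Let $\mathbf B=\mathbf N^{-1}\mathbf We^{-\tau\mathbf D}$. Then $\det\mathbf B>0$, and $\mathbf Be_1$ is a positive multiple of $e_1$. Let $\mathcal G$ be the group of block diagonal matrices with a positive $1\times1$ block followed by a $2\times2$ block of positive determinant. We can write
$$\mathbf B=\mathbf B_0(\mathbf I+e_1w^T),\qquad \mathbf B_0\in\mathcal G,\quad w\perp e_1 .$$

By Lemma 4.1, the set $\mathcal N=\{\mathbf M:\mathbf Me^{-3\mathbf D}\in\mathcal S(3)\}$ is a neighborhood of $\mathbf I$. Since $\mathcal G$ is a connected topological group, $\mathbf B_0=\mathbf M_1\cdots\mathbf M_m$ for some $\mathbf M_j\in\mathcal N\cap\mathcal G$. Put $s=L-\tau-3$ and
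$$\mathbf U_s=e^{s\mathbf D}(\mathbf I+e_1w^T)e^{-s\mathbf D}=\mathbf I+e^{-\gamma s}e_1w^T .$$
For large $L$ we have $s\ge3m$ and $\mathbf U_s\in\mathcal N$. Elements of $\mathcal G$ commute with $\mathbf D$, so
$$\mathbf We^{-L\mathbf D}=\mathbf N\mathbf B_0e^{-s\mathbf D}\mathbf U_se^{-3\mathbf D}=\mathbf N\cdot\prod_{j=1}^m\big(\mathbf M_je^{-3\mathbf D}\big)\cdot e^{-(s-3m)\mathbf D}\cdot\big(\mathbf U_se^{-3\mathbf D}\big).$$
The factors are reduced matrices of total length $\tau+3m+(s-3m)+3=L$. □

**Corollary 4.4.** *For every finite set of frames there is $L_0$ such that, for all $L\ge L_0$, each frame $\mathbf W$ in the set satisfies $\mathbf W\mathbf\Theta_L\in\mathcal S(L)$. Here*
$$\mathbf\Theta_L=\mathrm{diag}(\theta_1,\theta_2,\theta_3),\qquad\theta_1=e^{\varepsilon L_0-\nu_1L},\qquad\theta_2=\theta_3=e^{\varepsilon L_0-\nu_2L}.$$

*Proof.* Choose $L_0$ so that Lemma 4.3 applies at length $L_0$ to all the frames. Multiply $\mathbf We^{-L_0\mathbf D}$ on the right by $e^{-(L-L_0)(\mathbf D+\varepsilon\mathbf I)}\in\mathcal S(L-L_0)$. □

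The last factor is a K2P matrix. The edges we construct therefore depart from K2P only on a stretch whose length does not grow with $L$.

## 5 Quartets Which Are Hard to Distinguish.

All quartets in this section have the following form. The external edges have length $L=(\ell-f)/2$. The edge directed to taxon $i$ has reduced matrix $\mathbf W_i\mathbf\Theta_L$, where the frame $\mathbf W_i$ does not depend on $\ell$. When two quartets are compared, one value of $L_0$ is used for all eight frames. Unless the quartet is a star, its internal edge has length $f$ and reduced matrix
$$\mathbf K=e^{f(-\mathbf D+\varepsilon\mathbf I)}=\mathrm{diag}(\lambda_1,\lambda_2,\lambda_2),\qquad \lambda_r=e^{-f(\mu_r-\varepsilon)}\in(0,1).$$
For large $\ell$ these are model quartets of diameter at most $\ell$, and
$$\theta_1^2=\Theta(e^{-\nu_1\ell}),\qquad\theta_2^2=\Theta(e^{-\nu_2\ell}).\tag{4}$$

### 5.1 Fourier coefficients.

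A distribution $p$ on the $256$ site patterns is determined by its *coefficients*
$$m(t)=\mathsf E\prod_{i=1}^4\chi_{t_i}(\sigma_i),\qquad t\in\{0,1,2,3\}^4,$$
through $p(\omega)=\frac1{256}\sum_tm(t)\prod_i\chi_{t_i}(\omega_i)$. The *order* of $t$ is its number of nonzero indices. We call an index *fast* if it is $2$ or $3$.

Let $\xi_i$ be the state of the internal vertex adjacent to taxon $i$. By (1) and conditional independence,
$$m(t)=\Big(\prod_{i:\,t_i\ne0}\theta_{t_i}\Big)\cdot\mathsf E\prod_{i:\,t_i\ne0}(\mathbf W_ie_{t_i})(\xi_i).\tag{5}$$
The expectation on the right does not depend on $\ell$. Coefficients of order one vanish, and $p$ tends to the uniform distribution as $\ell\to\infty$.

**Lemma 5.1.** *Consider a sequence of tuples $(p,q,k,\rho)$, where $p$ and $q$ are pattern distributions tending to the uniform one, and $k\rho^2\to0$.*

1. *If all coefficients of $p$ and $q$ differ by $O(\rho)$, then the total variation distance between the two distributions of a $k$-site alignment tends to $0$.*
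2. *If their coefficients of order at most two differ by $O(\rho)$, then the total variation distance between the two joint distributions of the six tables $\widehat{\mathbf F}_{ij}$ tends to $0$.*

The proof is in Appendix A.

Suppose that a method must give different answers on two quartets, each with probability at least $\frac23$. Then its two input distributions have total variation distance at least $\frac13$. The lemma therefore rules out $k\rho^2\to0$ along any sequence of values of $\ell$ tending to infinity, which gives $k=\Omega(\rho^{-2})$.

As a first application, take all frames equal to $\mathbf I$ on two different topologies. By (5), all coefficients differ by $O(\theta_1^2)$. Hence $k_{\rm pair}\ge k_{\rm all}=\Omega(e^{2\nu_1\ell})$. Together with Lemma 3.3, this proves Theorem 2.3(1).

### 5.2 Two resolved quartets.

The construction has two steps. We choose the first columns of the frames so that the purine/pyrimidine patterns have the same distribution on two topologies. We then use the other columns to remove the differences of size $\theta_1\theta_2$.

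**Lemma 5.2.** *If $f<f_-$, there are frames for a quartet $T$ of topology $12|34$ and a quartet $T'$ of topology $13|24$ such that the following coefficients agree:*

1. *all coefficients with no fast index;*
2. *all coefficients of order two with exactly one fast index.*

*Proof.* **First columns.** By convexity of the exponential function and (2),
$$\lambda_1\cos^2\varphi+\lambda_2\sin^2\varphi\ \ge\ e^{-f(\mu_1-\varepsilon+\gamma\sin^2\varphi)}\ >\ e^{-\Lambda}=\cos^2\varphi-\sin^2\varphi .$$
Hence
$$z:=\frac{1-\lambda_1}{1+\lambda_2}\quad\text{satisfies}\quad 0<z<\tan^2\varphi\quad\text{and}\quad1-z=\lambda_1+\lambda_2z.\tag{6}$$
Choose $x,y>0$ with $y^2-x^2=z$ and $x^2+y^2<\tan^2\varphi$. Define signs
$$(a_1,a_2,a_3,a_4)=(1,1,-1,-1),\qquad(b_1,b_2,b_3,b_4)=(1,-1,1,-1).$$
The first columns of the frames will be
$$u_i=(1,\,xa_i,\,yb_i)\ \text{ in }T,\qquad u_i'=(1,\,ya_i,\,xb_i)\ \text{ in }T'.$$
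Each of them forms an angle less than $\varphi$ with $e_1$.

Multiplying the functions which sit at a common internal vertex gives
$$u_1u_2=1-z+2x\chi_3,\qquad u_3u_4=1-z-2x\chi_3,$$
$$u_1'u_3'=1-z+2x\chi_2,\qquad u_2'u_4'=1-z-2x\chi_2.$$
From these identities and (1) we obtain the expectations of $\prod_{i\in S}u_i(\xi_i)$ in $T$, and of $\prod_{i\in S}u'_i(\xi_i)$ in $T'$:

| $S$ | in $T$ | in $T'$ |
|---|---|---|
| $12,\ 34$ | $1-z$ | $\lambda_1+\lambda_2z$ |
| $13,\ 24$ | $\lambda_1+\lambda_2z$ | $1-z$ |
| $14,\ 23$ | $\lambda_1-\lambda_2(x^2+y^2)$ | $\lambda_1-\lambda_2(x^2+y^2)$ |
| $123,\ 234$ | $2\lambda_2xy$ | $2\lambda_2xy$ |
| $124,\ 134$ | $-2\lambda_2xy$ | $-2\lambda_2xy$ |
| $1234$ | $(1-z)^2-4\lambda_2x^2$ | $(1-z)^2-4\lambda_2x^2$ |

By (6) the two columns agree. So part 1 holds for any frames with these first columns.

**The other columns.** For a taxon $i$, define a $3\times3$ matrix $\mathbf\Gamma_i$ with rows indexed by the taxa $j\ne i$ in increasing order. Row $j$ is $u_j^T$ if $i$ and $j$ are adjacent to the same internal vertex of $T$, and is $(\mathbf Ku_j)^T$ otherwise. Thus
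$$(\mathbf\Gamma_iw)_j=\mathsf E[\,w(\xi_i)\,u_j(\xi_j)\,].\tag{7}$$
Define $\mathbf\Gamma_i'$ from $T'$ in the same way. The first three rows of the table say that $\mathbf\Gamma_iu_i=\mathbf\Gamma'_iu_i'$.

We claim that $\det\mathbf\Gamma_i$ and $\det\mathbf\Gamma_i'$ are nonzero and have the same sign. After its rows and columns are scaled by positive numbers, either matrix has rows $(1,\kappa_ja_j,\kappa_jb_j)$ for some $\kappa_j>0$. Such a determinant vanishes only if the three points $\kappa_j(a_j,b_j)$ are collinear. Two of these points lie on one diagonal of the plane, on opposite sides of the origin. The third is a nonzero point of the other diagonal. So the determinant never vanishes on the connected set $\kappa\in(0,\infty)^3$, and its sign is constant there. This proves the claim.

Let $\mathbf W_i$ have columns $u_i,e_2,e_3$, and let
$$\mathbf W_i'=(\mathbf\Gamma_i')^{-1}\mathbf\Gamma_i\mathbf W_i .$$
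Then $\det\mathbf W_i=1$, $\det\mathbf W_i'>0$ and $\mathbf W_i'e_1=u_i'$. So both are frames with the required first columns. Finally, $\mathbf\Gamma_i'\mathbf W_i'=\mathbf\Gamma_i\mathbf W_i$, which by (5) and (7) gives part 2. □

*Proof of Theorem 2.3(2,3).* For large $\ell$, both $T$ and $T'$ belong to $\mathcal Q(f,\ell)$. A coefficient of order at most two on which they differ has two fast indices, so it is $O(\theta_2^2)$ in both. Lemma 5.1(2) and (4) give $k_{\rm pair}=\Omega(e^{2\nu_2\ell})$.

A coefficient of higher order on which they differ has at least one fast index, so it is $O(\theta_1^2\theta_2)$ in both. Lemma 5.1(1) with $\rho=\theta_2^2+\theta_1^2\theta_2$ gives the stated lower bound on $k_{\rm all}$. If $\alpha/2\beta\le\frac32$, then $\mu_2\le2\mu_1$. Hence $\nu_2\le2\nu_1$, and the minimum in the exponent is $2\nu_2$. The matching upper bounds are given by Lemma 3.4. □

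### 5.3 A resolved quartet and a star.

For large ti/tv ratios, the coefficients of size $\theta_1^2\theta_2$ exceed those which logdet needs. When a quartet is compared with a star, we can match these too.

**Lemma 5.3.** *If $f<f_+/4$, there are frames for a quartet $T$ of topology $12|34$ and a star $T^*$ such that all coefficients with at most one fast index agree.*

*Proof.* By (2),
$$\lambda_1^2>e^{-\Lambda/2}=\sqrt{\frac{1-\tan^2\varphi}{1+\tan^2\varphi}}\ \ge\ 1-\tan^2\varphi .$$
Taking $y$ small, we can therefore choose $0<y<x<\tan\varphi$ with
$$1-x^2=\lambda_1^2(1-y^2).\tag{8}$$
The first columns will be
$$u_1=(1,x,0),\quad u_2=(1,-x,0),\quad u_3=u_4=e_1\qquad\text{in }T,$$
$$u_1^*=\lambda_1(1,y,0),\quad u_2^*=\lambda_1(1,-y,0),\quad u_3^*=u_4^*=e_1\qquad\text{in }T^*.$$

Let $\xi$ be the state at the center of the star. For each $i$ we find a matrix $\mathbf G_i$ with $\det\mathbf G_i>0$ and $\mathbf G_iu_i=u_i^*$, such that
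$$\mathsf E_T\Big[w(\xi_i)\prod_{j\in S}u_j(\xi_j)\Big]=\mathsf E_{T^*}\Big[(\mathbf G_iw)(\xi)\prod_{j\in S}u_j^*(\xi)\Big]\tag{9}$$
for all $w\in\mathbb R^3$ and all sets $S$ of taxa not containing $i$.

*Taxon 1.* In $T$, the conditional expectation of the product over $S$ given $\xi_1$ depends only on whether $2\in S$ and on the parity of $|S\cap\{3,4\}|$. The four resulting functions are
$$1,\qquad\lambda_1\chi_1,\qquad\chi_1-x\chi_2,\qquad\lambda_1(1-x\chi_3).$$
The corresponding products in $T^*$ are
$$1,\qquad\chi_1,\qquad\lambda_1(\chi_1-y\chi_2),\qquad\lambda_1(1-y\chi_3).$$
Writing $w^*=\mathbf G_1w$, condition (9) becomes
$$w_1^*=\lambda_1w_1,\qquad\lambda_1(w_1^*-yw_2^*)=w_1-xw_2,\qquad yw_3^*=xw_3 .$$
These equations define a lower triangular matrix $\mathbf G_1$ with positive diagonal $\big(\lambda_1,\frac{x}{\lambda_1y},\frac xy\big)$. By (8), they hold for $w=u_1$ and $w^*=u_1^*$.

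*Taxon 2.* The same argument applies with $(x,y)$ replaced by $(-x,-y)$. The diagonal is unchanged.

*Taxa 3 and 4.* By symmetry it suffices to treat taxon $3$. For $S=\emptyset,\{1\},\{2\},\{1,2\}$, the conditional expectations given $\xi_3$ in $T$ are
$$1,\qquad\lambda_1\chi_1+\lambda_2x\chi_2,\qquad\lambda_1\chi_1-\lambda_2x\chi_2,\qquad1-x^2 .$$
By (8), the corresponding products in $T^*$ are
$$1,\qquad\lambda_1\chi_1+\lambda_1y\chi_2,\qquad\lambda_1\chi_1-\lambda_1y\chi_2,\qquad1-x^2 .$$
Adding taxon $4$ to $S$ multiplies both lists by $\chi_1$. In all eight cases the $\chi_0$ and $\chi_1$ components agree, while the $\chi_2$ and $\chi_3$ components in $T$ are $\kappa=\frac{\lambda_2x}{\lambda_1y}$ times those in $T^*$. So $\mathbf G_3=\mathbf G_4=\mathrm{diag}(1,\kappa,\kappa)$ satisfies (9), and it fixes $e_1$.

Let $\mathbf W_i$ have columns $u_i,e_2,e_3$, and let $\mathbf W_i^*=\mathbf G_i\mathbf W_i$. All these matrices are frames. Given $t\neq0$ with at most one fast index, let $i$ be the taxon carrying that index. If there is none, let $i$ be any taxon with $t_i=1$. Apply (9) with $w=\mathbf W_ie_{t_i}$ and $S=\{j\ne i:t_j=1\}$. By (5), $m(t)$ is the same in $T$ and in $T^*$. □

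*Proof of Theorem 2.3(4).* By Lemma 5.3 and (5), all coefficients of $T$ and $T^*$ differ by $O(\theta_2^2)$. The method must answer $12|34$ on $T$ and "unresolved" on $T^*$. Lemma 5.1(1) and (4) give $k_{\rm safe}=\Omega(e^{2\nu_2\ell})$, and Lemma 3.4 gives the upper bound. □

## 6 Discussion.

Theorem 2.3 marks out how far the exponential gain from selecting a distance function extends around the K2P model. For an internal edge of small length $f$, the gain withstands symmetric perturbations of size about $(\alpha-\beta)\sqrt{8\beta f}$, regardless of the depth of the quartet. The ordinary transversion formula already achieves this tolerance. Beyond it, the worst-case noise of logdet is unavoidable for pairwise methods, even though every path still carries a slowly decaying signal.

The following points are not settled here.

- For ti/tv ratios above $\frac32$ and methods which are free to resolve stars, the exponent below the threshold lies between $\min\{2\nu_2,2\nu_1+\nu_2\}$ and $2\nu_2$. We do not know its value when these differ. The window $f_-\le f\le f_+$ is also open.

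- The lower bounds are asymptotic in $\ell$, and we have not estimated the constant $L_0$ of Corollary 4.4. The hard quartets also use several rate matrices on each external edge. It would be useful to know what happens at moderate depths, with one rate matrix per edge, or under random perturbations.

- Near a model with three distinct nonzero eigenvalues, such as Kimura's three parameter model, there is an additional nearly invariant subspace. One may ask whether it produces a second threshold, with the middle eigenvalue governing the range between the two.

## A Proof of Lemma 5.1.

*Part 1.* By the inversion formula, $|p(\omega)-q(\omega)|=O(\rho)$ for every pattern $\omega$. Eventually $q(\omega)\ge\frac1{512}$ for all $\omega$. The Kullback–Leibler divergence therefore satisfies
$$\mathrm{KL}(p\,\|\,q)\le\sum_\omega\frac{(p(\omega)-q(\omega))^2}{q(\omega)}=O(\rho^2).$$
For $k$ independent sites it is $O(k\rho^2)\to0$, and Pinsker's inequality gives the claim.

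*Part 2.* Let $N$ and $N'$ be the vectors of pattern counts under $p$ and $q$. The six tables are the pairwise marginals of the count vector, divided by $k$. We shift $N'$ by an integer vector which leaves these marginals unchanged, and show that the result is close in distribution to $N$.

By passing to subsequences, we may assume that $k$ is bounded or that $k\to\infty$. The first case is immediate from $p-q\to0$, so assume the second.

Consider the $\pm1$ vectors $\omega\mapsto\prod_i\chi_{t_i}(\omega_i)$ with $t$ of order at least three. Each of them has zero pairwise marginals, and in particular zero sum. By the inversion formula, $p-q=g+h$, where $g$ is a linear combination of these vectors and $\|h\|_\infty=O(\rho)$. Round the coefficients of $kg$ in this combination to integers. This gives an integer vector $v$ with zero pairwise marginals and $\|v-kg\|_\infty\le128$. Hence $N'+v$ has the same pairwise marginals as $N'$, and
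$$\|kp-(kq+v)\|_\infty=O(1+k\rho)=o(\sqrt k).\tag{10}$$

Fix $A>0$. The local limit theorem for the multinomial distribution, a direct consequence of Stirling's formula (see [6]), states that
$$\Pr[N=n]=\frac{1+o(1)}{(2\pi k)^{255/2}\prod_\omega p(\omega)^{1/2}}\exp\Big(-\sum_\omega\frac{(n_\omega-kp(\omega))^2}{2kp(\omega)}\Big).$$
This holds uniformly over integer vectors $n$ with sum $k$ and $\|n-kp\|_\infty\le A\sqrt k$, and over distributions $p$ whose entries are at least $\frac1{512}$.

For such $n$, (10) gives $(n-v)-kq=n-kp+o(\sqrt k)$. So the same formula, with $A+1$ in place of $A$, applies to $\Pr[N'=n-v]$. Since $p$ and $q$ both tend to the uniform distribution,
$$\frac{\Pr[N'+v=n]}{\Pr[N=n]}\to1$$
uniformly over these $n$.

By Chebyshev's inequality,
$$\Pr\big[\|N-kp\|_\infty>A\sqrt k\,\big]\le\sum_\omega \frac{p(\omega)}{A^2}=A^{-2}.$$
The total variation distance between $N$ and $N'+v$ thus has upper limit at most $A^{-2}$. As $A$ is arbitrary, it tends to $0$. Taking pairwise marginals cannot increase this distance, and the lemma follows. □
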